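\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\gap}{\Delta_T^{\mathrm{rep}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{Learning under Distributional Drift:\\ A Four-Thirds Law for Prequential Reproducibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the data-generating law responds to a learner, the loss recorded on the stream can differ from the risk of the same predictors one step later. Zaichyk bounded this prequential gap by order $T^{-1/2}+C_T/T$, where $C_T$ is a Fisher--Rao drift budget, and exhibited a predictor sequence attaining the bound. We show that a learner can cancel the first-order drift term. For any bounded loss on a regular identifiable model, we construct a learner, using randomized predictors, for which a step of length $s$ costs only $s^{4/3}$, up to a logarithm, at any fixed excess-risk tolerance. Under a curvature condition this holds at the optimal tracking accuracy. We prove matching lower bounds against all accurate learners, on families containing a nondegenerate mixture segment. If the steps have $\nu$-th power mean at most $\delta$, the minimax gap at fixed accuracy is $T^{-1/2}+\delta^{4/3}$ for $\nu>4/3$ and $T^{-1/2}+\delta^\nu\log^{\nu-1}(1/\delta)$ for $1\le\nu\le4/3$. We also determine the exact dependence on accuracy and curvature. Finally, on a one-dimensional mixture family with $\nu\ge2$, removing feedback changes the exponent from $4/3$ to $2$.
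\end{abstract}

\section{Introduction}

A deployed predictor often helps to create the population on which it is next judged. Rankings change what users look for, prices change who buys, and screening rules change who applies \cite{Perdomo}. An operator sees the losses incurred so far and wants to know whether they describe performance on the population that comes next. We study how reliable this inference can be made while the learner continues to predict well.

\subsection{Motivation}

Let $f_t$ be the predictor deployed under the law $p_{\theta_t}$. Prequential evaluation \cite{Dawid} reports the average observed loss $\widehat R_T$. Zaichyk \cite{Z} compared it with the average risk $R_T^+$ of $f_t$ under $p_{\theta_{t+1}}$. The main theorem of that paper states that
\begin{equation}\label{eq:old}
\E|\widehat R_T-R_T^+|\le\frac{\sqrt{2\pi}\,\sigma}{\sqrt T}+\frac{L_p}{T}\,\E\Big[C_T+c\sum_{t=1}^T\|u_t\|^2\Big].
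\end{equation}
Here $\sigma$ is a sub-Gaussian constant, $L_p$ is the Fisher--Rao Lipschitz constant of the risk, and $u_t$ is the learner's action. The bracket bounds the Fisher--Rao length of the trajectory. A matching example is interpreted there as a speed limit of order $T^{-1/2}+C_T/T$.

In that example the law alternates between two nearby states, and each predictor is chosen to be the one that the next step will hurt. This shows that some predictor sequence attains \eqref{eq:old}. It leaves open the gap of a well-designed learner. The question requires an accuracy constraint, since the risk changes of a constant predictor telescope. We therefore ask: among learners with average excess risk at most $\eps$, how small can the worst-case gap be?

\subsection{Conceptual View}

The drift part of the gap is the signed sum of the increments $R(\theta_{t+1},f_t)-R(\theta_t,f_t)$. It is a discrete line integral, and \eqref{eq:old} bounds it by the length of the path. If the predictor responds to the state through the gradient of a potential, most of this integral telescopes. What remains is the step length multiplied by the error in the response.

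A law moving at speed $\delta$ can be located to within $\delta^{1/3}$. A Lipschitz response therefore suggests a gap of $\delta\cdot\delta^{1/3}$. To prove this we need a Lipschitz gradient response that is nearly optimal even when the best predictor is discontinuous in the state. We also need an estimator whose error remains controlled at the times when an adaptive environment chooses to move. Table~\ref{tab} summarizes the outcome.

\begin{table}[h]
\centering\small
\caption{Drift term at a fixed small accuracy, when the Fisher--Rao steps have $\nu$-th power mean at most $\delta$. Each row also carries the sampling term $T^{-1/2}$. Hypotheses are in Corollary~\ref{cor:universal} and Theorem~\ref{thm:exo}.}\label{tab}
\vspace{6pt}
\begin{tabular}{lcc}
\toprule
\textbf{Regime}&\textbf{Path-length bound}&\textbf{Minimax order}\\
\midrule
Closed loop, $\nu=1$&$\delta$&$\delta$\\
Closed loop, $1<\nu\le4/3$&$\delta$&$\delta^\nu\log^{\nu-1}(1/\delta)$\\
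Closed loop, $4/3<\nu\le\infty$&$\delta$&$\delta^{4/3}$\\
Exogenous, on a mixture segment, $\nu\ge2$&$\delta$&$\delta^2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Relation to Prior Frameworks}

The closest work is \cite{Z}, from which we take the model and the gap. It proposes using reproducibility as a design objective. We are not aware of an earlier bound on this gap of smaller order than the path length, or of a lower bound valid for all accurate learners.

\emph{Learning under drift} usually concerns excess risk. The rates $\delta^{1/3}$ for general losses and $\delta^{2/3}$ for curved losses are known \cite{BarveLong,Besbes,BabyWang,HuangWang}, as are methods that adapt to unknown drift \cite{MU,HuangWang}. Brock and Nagler \cite{BrockNagler} show that discrepancy measures can overstate the effect of drift on excess risk. Here excess risk is the constraint, and we claim no new rate for it. \emph{Model assessment under shift} \cite{Han} estimates the current risk of a given model. \emph{Partially performative prediction} \cite{LeeZrnic} combines feedback with exogenous change and studies regret.

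Several ideas in our proofs come from elsewhere. Splitting the drift sum into a potential difference and a remainder parallels the splitting of work into free energy and dissipation \cite{Sivak,Still}. Our response uses smoothing by a strongly convex penalty \cite{Nesterov}. The penalty is a form of Rao's quadratic entropy \cite{Rao}, and the construction is related to Lasry--Lions regularization \cite{LL}. Our estimator is Lepski's method in its confidence-intersection form \cite{LMS,GN}. Maximal-function arguments and transitions between dense and sparse regimes are familiar in that literature \cite{Nemirovski,DJKP}. The lower bound uses the conflict between detection delay and false alarms \cite{Lorden}, with an environment that profits from either.

\subsection{Contributions and Significance}

\begin{enumerate}
\item We strengthen \eqref{eq:old} for every predictor sequence, by weighting each step with a power of the current excess risk (Theorem~\ref{thm:all}).
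\item We construct an accurate learner whose gap is of higher order in the step lengths, in every closed-loop environment and with no curvature requirement (Theorem~\ref{thm:main}). This is the main result.
\item We prove a matching lower bound for all accurate learners. It determines the joint dependence on drift, accuracy and curvature, including logarithms (Theorem~\ref{thm:lower} and Corollary~\ref{cor:frontier}).
\item We show that feedback can be polynomially more costly than exogenous drift of equal Fisher--Rao speed (Theorem~\ref{thm:exo}).
\end{enumerate}

Section~\ref{sec:prelim} collects tools and Section~\ref{sec:setup} states the model. Section~\ref{sec:quant} develops the potential and the estimator. Section~\ref{sec:theory} contains the theorems, and Section~\ref{sec:disc} discusses their limits. Longer proofs are in the appendix.

\section{Preliminaries and Lemmas}\label{sec:prelim}

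\subsection{Measure--metric foundations}

Let $\{p_\theta:\theta\in K\}$ be a family of densities on a standard Borel space $\mathcal Z$. The Fisher--Rao distance $d_F$ is the infimum of the Fisher lengths of curves in an ambient model containing $K$. Along any curve, $\int|\dot p|\le(\int\dot p^2/p)^{1/2}$, so
\begin{equation}\label{eq:L1}
\|p_\theta-p_{\theta'}\|_1\le d_F(\theta,\theta').
\end{equation}
A \emph{mixture segment} is a family $p_\mu=\frac{1+\mu}2p_++\frac{1-\mu}2p_-$, $|\mu|\le1/2$, where $p_\pm$ are probability densities. Since $p_\mu\ge(p_++p_-)/4$, its Fisher information is at most $2$. The same inequality bounds the $\chi^2$ divergence. Hence, on a segment contained in $K$,
\begin{equation}\label{eq:seg}
d_F(\mu,\mu')\le\sqrt2\,|\mu-\mu'|,\qquad D_{\mathrm{KL}}(p_\mu\|p_{\mu'})\le2(\mu-\mu')^2.
\end{equation}

\subsection{Concentration tools}

If $X_1,\dots,X_n$ are martingale differences in a separable Hilbert space with $\|X_i\|\le2$, then \cite[Theorem 3.5]{Pinelis}
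\begin{equation}\label{eq:pinelis}
\Pr\Big(\Big\|\frac1n\sum_iX_i\Big\|\ge y\Big)\le2e^{-ny^2/8}.
\end{equation}
For integrable real martingale differences and $y>0$, we have \cite[Theorem 3.1]{Burkholder}
\begin{equation}\label{eq:burk}
y\Pr\Big(\sum_iX_i^2>y^2\Big)\le3\,\E\Big|\sum_iX_i\Big|.
\end{equation}

\subsection{A maximal inequality for step lengths}

\begin{lemma}[Maximal speed]\label{lem:max}
Let $(\rho_i)_{i\in\mathbb Z}$ be nonnegative and finitely supported, and put $M_t=\sup_{n\ge1}n^{-1}\sum_{i=t-n}^{t-1}\rho_i$. For $\lambda>0$ and every continuous nondecreasing $G\ge0$,
\[
\#\{t:M_t>\lambda\}\le\frac1\lambda\sum_i\rho_i,\qquad\sum_t\rho_tG(M_t)\le2\sum_t\rho_tG(2\rho_t).
\]
\end{lemma}

\begin{proof}
The first bound is the Hardy--Littlewood inequality. Take the largest $t$ with $M_t>\lambda$ and a witnessing $n$, remove $(t-n,t]$, and repeat. The removed intervals cover the set, and their witnessing sums involve disjoint indices.

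Applying this bound to $\rho_i\mathbf1\{2\rho_i>\lambda\}$ at level $\lambda/2$ gives $\#\{M_t>\lambda\}\le\frac2\lambda\sum_i\rho_i\mathbf1\{2\rho_i>\lambda\}$. Therefore
\[
\sum_t\rho_t\mathbf1\{M_t>\lambda\}\le\sum_t\rho_t\mathbf1\{2\rho_t>\lambda\}+\frac\lambda2\#\{M_t>\lambda\}\le2\sum_t\rho_t\mathbf1\{2\rho_t>\lambda\}.
\]
Integrate against $dG(\lambda)$ and add $G(0)\sum_t\rho_t$.
\end{proof}

\section{Problem Setup}\label{sec:setup}

The state $\theta_t\in K$ and predictor $f_t$ are $\mathcal F_{t-1}$-measurable. The observation $Z_t$ is $\mathcal F_t$-measurable, with $Z_t\mid\mathcal F_{t-1}\sim p_{\theta_t}$. A \emph{learner} computes $f_t$ from $Z_1,\dots,Z_{t-1}$ and an independent random seed. An \emph{environment} chooses $\theta_{t+1}$ from the history through round $t$, including $f_t$, and its own randomness. The transition $\theta_{t+1}=F(\theta_t,u_t,\eta_t)$ of \cite{Z}, together with any policy for the actions $u_t$, is one such environment.

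Write $s_t=d_F(\theta_t,\theta_{t+1})$. In the notation of \cite{Z},
\begin{equation}\label{eq:budget}
s_t\le d_t+\alpha\kappa_t^{(\mathcal M)}+c\|u_t\|^2,\qquad C_T=\sum_{t=1}^T\big(d_t+\alpha\kappa_t^{(\mathcal M)}\big),
\end{equation}
where $d_t$ and $\kappa_t^{(\mathcal M)}$ measure exogenous and policy-sensitive motion. Our upper bounds are nondecreasing in each $s_t$, so \eqref{eq:budget} can be substituted into them.

\paragraph{Risk and prequential gap.}
Let $R(\theta,f)=\E_\theta\ell(f,Z)$. The Bayes risk is $H(\theta)=\inf_fR(\theta,f)$ and the excess risk is $\cE(\theta,f)=R(\theta,f)-H(\theta)$. Put $\cE_t=\cE(\theta_t,f_t)$, $\bar\cE=T^{-1}\sum_t\E\cE_t$, and
\[
\gap=\frac1T\Big|\sum_{t=1}^T\big[\ell(f_t,Z_t)-R(\theta_{t+1},f_t)\big]\Big|,\qquad
D_T=\sum_{t=1}^T\big[R(\theta_{t+1},f_t)-R(\theta_t,f_t)\big].
\]

\begin{assumption}[Observable risk]\label{as:reg}
There are vectors $x_\theta,w_f$ in a separable Hilbert space with $R(\theta,f)=\langle x_\theta,w_f\rangle$. The set $\cW=\{w_f\}$ is a closed convex subset of the unit ball. There is a statistic $\phi$ with values in the unit ball of a separable Hilbert space such that, with $m_\theta=\E_\theta\phi(Z)$,
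\[
\|x_\theta-x_{\theta'}\|\le L\rho(\theta,\theta'),\qquad\rho(\theta,\theta'):=\|m_\theta-m_{\theta'}\|.
\]
Finally, $\operatorname{Var}_\theta\ell(f,Z)\le\sigma^2$ for all $\theta$ and $f$.
\end{assumption}

We identify $f$ with $w_f$. Convexity of $\cW$ means that randomized predictors are allowed, with the loss of a mixture defined as the average loss. By weak compactness a Bayes predictor $w_\theta^*$ exists, and we fix one for each $\theta$. By \eqref{eq:L1}, $\rho_t:=\rho(\theta_t,\theta_{t+1})\le\min\{s_t,2\}$. In particular, the risk is Lipschitz in $d_F$ with a constant $L_p\le L$. Orthogonality of the centered losses gives
\begin{equation}\label{eq:split}
\frac{|\E D_T|}T\le\E\gap\le\frac\sigma{\sqrt T}+\frac{\E|D_T|}T.
\end{equation}

Assumption~\ref{as:reg} holds for arbitrary families of laws when the loss is a bounded linear function of bounded features, as in bounded least squares. It also covers the regular parametric setting of \cite{Z}, once identifiability and an integrable envelope are imposed.

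\begin{lemma}[Regular models]\label{lem:regular}
Let $K\subset\mathbb R^k$ be compact and let $\theta\mapsto p_\theta$ be identifiable on $K$, with finite positive definite Fisher information. On a neighborhood of $K$, suppose that $p_\theta(z)$ is positive and $C^1$ in $\theta$, with $p_\theta+\|\nabla p_\theta\|\le\bar p$ for an integrable $\bar p$. Suppose that $\sup_f\int\ell(f,\cdot)^2\bar p<\infty$, as holds for every bounded loss. Then Assumption~\ref{as:reg} holds for the closed convex hull of the losses in $L^2(\bar p)$.
\end{lemma}

The proof is in Appendix~\ref{app:regular}. Next fix $\beta\in[0,1]$ and set
\[
q=\frac2{2-\beta}\in[1,2],\qquad\text{so that}\qquad\frac1q+\frac\beta2=1.
\]

\begin{assumption}[Curvature of order $\beta$]\label{as:curv}
For all $\theta\in K$ and $w\in\cW$, $\|w-w_\theta^*\|^2\le B\,\cE(\theta,w)^\beta$, where $0^0=1$.
\end{assumption}

For $\beta=0$ this always holds, with $B=4$. In the setting of Lemma~\ref{lem:regular} with $\bar p/p_\theta$ uniformly bounded, it is the Bernstein condition \cite{BM}. By Jensen's inequality it passes from a class to its closed convex hull. The last assumption serves the lower bounds.

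\begin{assumption}[Nondegenerate segment]\label{as:seg}
The family contains a mixture segment on which $H(\mu)\le H(0)+g_0\mu-c_H|\mu|^q$ for some $g_0\in\mathbb R$ and $c_H>0$.
\end{assumption}

\begin{example}[Gaussian mean estimation]
Let $p_\theta=\mathcal N(\theta,\Sigma)$ and $\ell(f,z)=\|z-f\|^2$, with $f$ in a compact set containing the compact set $K$. Lemma~\ref{lem:regular} applies with an envelope having Gaussian tails. Since $\cE(\theta,f)=\|f-\theta\|^2$ and $|\ell(f,z)-\ell(\theta,z)|\lesssim(1+\|z\|)\|f-\theta\|$, Assumption~\ref{as:curv} holds with $\beta=1$.
\end{example}

\begin{example}[Every exponent occurs]
Let $Z\in\{-1,1\}$ have mean $\mu\in[-1/2,1/2]$. Take mixtures of the losses $\frac\beta2|f|^{2/\beta}-fz$, $|f|\le1$, omitting the first term if $\beta=0$. Then $H(\mu)=-|\mu|^q/q$. For $\beta>0$, uniform convexity of $|f|^{2/\beta}$ gives $\cE(\mu,f)\gtrsim|f-f_\mu^*|^{2/\beta}$. The loss is Lipschitz in $f$, so all three assumptions hold. The case $\beta=0$ is the hard problem of \cite{Z}, rescaled and closed under mixtures.
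\end{example}

\begin{definition}[Minimax gap]
For $1\le\nu<\infty$, let $\mathcal P_\nu(\delta)$ consist of the environments satisfying $T^{-1}\sum_t\E s_t^\nu\le\delta^\nu$ against every learner. For $\nu=\infty$ require $s_t\le\delta$. A learner is \emph{$\eps$-accurate} if $\bar\cE\le\eps$ throughout the class. Set
\[
\mathfrak G_\nu(T,\delta,\eps)=\inf_{\eps\text{-accurate learners}}\ \sup_{\mathcal P_\nu(\delta)}\E\gap.
\]
\end{definition}

Thus $\delta$ plays the role of $C_T/T$. Implicit constants may depend on $\nu$, the constants in the assumptions and the segment. They do not depend on $T$, $\delta$ or $\eps$ unless we say so.

\section{Quantifying Reversible and Irreversible Drift}\label{sec:quant}

\subsection{Drift Decomposition}

The Bayes risk is a first potential for the drift sum:
\begin{equation}\label{eq:tel}
D_T=H(\theta_{T+1})-H(\theta_1)+\sum_{t=1}^T\big[\cE(\theta_{t+1},f_t)-\cE(\theta_t,f_t)\big].
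\end{equation}
Put $\Lambda=L\sqrt B$.

\begin{lemma}[Motion of the excess risk]\label{lem:excess}
For $w\in\cW$ and $\rho=\rho(\theta,\theta')$,
\[
|\cE(\theta',w)-\cE(\theta,w)|\le\Lambda\rho\,\cE(\theta,w)^{\beta/2}+(\Lambda\rho)^q.
\]
Consequently,
\begin{equation}\label{eq:quasi}
\cE(\theta',w)\le2\cE(\theta,w)+2(\Lambda\rho)^q.
\end{equation}
\end{lemma}

\begin{proof}
Let $y=\cE(\theta',w_\theta^*)$. Optimality of $w_\theta^*$ and Assumption~\ref{as:curv} give
$y\le\langle x_{\theta'}-x_\theta,w_\theta^*-w_{\theta'}^*\rangle\le\Lambda\rho\,y^{\beta/2}$, so $y\le(\Lambda\rho)^q$. Now apply Assumption~\ref{as:curv} to the identity
\[
\cE(\theta',w)-\cE(\theta,w)=\langle x_{\theta'}-x_\theta,w-w_\theta^*\rangle+y.
\]
The consequence follows from $\Lambda\rho\,\cE^{\beta/2}\le\max\{\cE,(\Lambda\rho)^q\}$.
\end{proof}

\subsection{A Smooth Potential}

For $\eps\in(0,1]$ define
\[
r=\eps^{1/q},\qquad\omega(h)=h\,(h\vee r)^{q-2}.
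\]
The function $\omega$ is nondecreasing, with $\omega(1)=1$ and $\omega(h)\le r^{q-2}h=\eps^{\beta-1}h$. It satisfies $\omega(yh)\le y\,\omega(h)$ for $y\ge1$.

\begin{lemma}[Smooth response]\label{lem:smooth}
There are predictors $w_\theta^\eps\in\cW$ and a function $H_\eps$ such that, for all $\theta,\theta'\in K$:
\begin{enumerate}
\item[(a)] $\cE(\theta,w_\theta^\eps)\le\eps$;
\item[(b)] $\langle x_{\theta'}-x_\theta,w_{\theta'}^\eps\rangle\le H_\eps(\theta')-H_\eps(\theta)\le\langle x_{\theta'}-x_\theta,w_\theta^\eps\rangle$;
\item[(c)] $\|w_\theta^\eps-w_{\theta'}^\eps\|\lesssim\omega(\rho(\theta,\theta'))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U$ be the pointwise infimum of all continuous concave functions on $\cW$ that dominate $\|w\|^2$. It is concave and upper semicontinuous, and $\|w\|^2\le U(w)\le1$. Set $Q(w)=U(w)-\|w\|^2$ and $a=B\eps^{\beta-1}$. The function
\[
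w\longmapsto\langle x_\theta,w\rangle-\frac{Q(w)}{2a}
\]
is lower semicontinuous and $a^{-1}$-strongly convex on $\cW$. Let $w_\theta^\eps$ be its unique minimizer and $H_\eps(\theta)$ its minimum. Evaluating each objective at the other's minimizer proves (b).

By Assumption~\ref{as:curv}, the continuous concave function
$B\cE(\theta,w)^\beta+2\langle w,w_\theta^*\rangle-\|w_\theta^*\|^2$
dominates $\|w\|^2$. Hence $0\le Q(w)\le B\cE(\theta,w)^\beta$. Comparison with $w_\theta^*$ shows that $y=\cE(\theta,w_\theta^\eps)$ satisfies
$y\le Q(w_\theta^\eps)/(2a)\le\frac12\eps^{1-\beta}y^\beta$. This is impossible if $y>\eps$, which proves (a).

Adding the two strong convexity inequalities gives $\|w_\theta^\eps-w_{\theta'}^\eps\|\le a\|x_\theta-x_{\theta'}\|\le BLr^{q-2}\rho$. This is (c) for $\rho\le r$. If $\rho>r$, both predictors have excess risk $O(\rho^q)$ at $\theta$, by (a) and \eqref{eq:quasi}. Both then lie within $O(\rho^{q\beta/2})=O(\rho^{q-1})$ of $w_\theta^*$.
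\end{proof}

\paragraph{Interpretation.}
In finite dimensions, $Q(w)$ is the largest variance of a mixture with mean $w$. Under curvature, an accurate predictor can only be a mixture with small variance. Rewarding variance therefore smooths the response at little cost in accuracy.

\subsection{From Observable Motion to Tracking Error}

For $\delta\in(0,1]$ define
\[
\Psi(s)=\min\big\{1,\,(s\log(es/\delta))^{1/3}\big\}\quad(s\ge\delta),\qquad\Psi(s)=\delta^{1/3}\quad(0\le s<\delta).
\]
This function is continuous and nondecreasing, and
\begin{equation}\label{eq:psi}
\Psi(s)\ge\min\{1,s^{1/3}\},\qquad\Psi(ys)\le(y\log(ey))^{1/3}\Psi(s)\quad(y\ge1).
\end{equation}
Let $M_t$ be the maximal function of $\rho_0:=1,\rho_1,\dots,\rho_T$, with all other terms zero.

\begin{lemma}[Closed-loop tracking]\label{lem:track}
There are estimators $\widehat\theta_t=\widehat\theta_t(Z_1,\dots,Z_{t-1})$ such that, in every environment,
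\[
\rho(\widehat\theta_t,\theta_t)\le28\max\{\Psi(M_t),N_t\},
\]
where the random variables $N_t\in[\delta^{1/3},1]$ satisfy $\E N_t^4\le2\delta^{4/3}$.
\end{lemma}

\begin{proof}
Put $h_j=2^j\delta^{1/3}$ and $J=\max\{j:h_j\le1\}$. For $0\le j\le J$ let $n_j=\lceil(j+1)/h_j^2\rceil\le2(j+1)/h_j^2$. Interpret $\phi(Z_i)$ and $m_{\theta_i}$ as zero for $i\le0$. Let $\bar\phi_j$ and $\bar m_j$ be their averages over $t-n_j\le i<t$. Then $\|\bar m_j-m_{\theta_t}\|\le n_jM_t$.

Enumerate a countable $\rho$-dense subset of $K$. Take the smallest $j\in\{0,\dots,J+1\}$ for which some element $\vartheta$ satisfies
\begin{equation}\label{eq:test}
\|m_\vartheta-\bar\phi_i\|<7h_i\qquad\text{for all }j\le i\le J.
\end{equation}
Let $\widehat\theta_t$ be the first such element.

Call a level $i\le J$ \emph{noisy} if $\|\bar\phi_i-\bar m_i\|\ge5h_i$. By \eqref{eq:pinelis}, this has probability at most $2e^{-3(i+1)}$. Let $N_t$ be the maximum of $h_0$ and the $h_i$ at noisy levels. Then
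\[
\E N_t^4\le h_0^4\Big(1+2\sum_{i\ge0}16^ie^{-3(i+1)}\Big)\le2h_0^4.
\]
Call $i$ \emph{biased} if $n_iM_t>2h_i$. In that case $(i+1)M_t>h_i^3=8^i\delta$, so $M_t>4^i\delta$ and $\log(eM_t/\delta)\ge i+1$. Thus $h_i\le\Psi(M_t)$.

Let $j$ exceed the largest noisy or biased level by one, with $j=0$ if there is none. Then $h_j\le2\max\{\Psi(M_t),N_t\}$. The point $\theta_t$ satisfies \eqref{eq:test} for this $j$. So does a nearby point of the dense set, and hence so does $\widehat\theta_t$. If $j\le J$, this gives $\rho(\widehat\theta_t,\theta_t)\le14h_j$. If $j=J+1$, the same bound follows from $\rho\le2$.
\end{proof}

\section{Theoretical Results}\label{sec:theory}

\subsection{Drift--Feedback Bounds}

\begin{theorem}[Excess-risk-weighted bound]\label{thm:all}
Under Assumptions~\ref{as:reg} and~\ref{as:curv}, every predictable sequence $(f_t)$ satisfies, in every environment,
\[
\E\gap\le\frac\sigma{\sqrt T}+\frac1T\,\E\min\Big\{L_p\sum_{t=1}^Ts_t,\ \ 2L+\sum_{t=1}^T\big[\Lambda s_t\cE_t^{\beta/2}+(\Lambda s_t)^q\big]\Big\}.
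\]
In particular, on $\mathcal P_\nu(\delta)$ with $\nu\ge q$, every $\eps$-accurate learner has $\E\gap\lesssim T^{-1/2}+\delta\eps^{\beta/2}+\delta^q$.
\end{theorem}

\begin{proof}
Both terms in the minimum bound $|D_T|$ pathwise. The first is the Lipschitz bound. The second follows from \eqref{eq:tel}, Lemma~\ref{lem:excess} and $|H(\theta)-H(\theta')|\le2L$. Apply \eqref{eq:split}, and then H\"older's inequality for the last claim.
\end{proof}

\paragraph{Interpretation.}
The first term recovers \eqref{eq:old} through \eqref{eq:budget}. For $\beta=1$ and $\nu\ge2$, the second shows that every learner tracking at rate $\delta^{2/3}$ has gap $O(T^{-1/2}+\delta^{4/3})$. Without curvature, accuracy alone gives no improvement. The next theorem obtains one through the choice of learner.

\medskip
For $s\ge\delta$ define the \emph{cost of a step} by
\begin{equation}\label{eq:Gamma}
\Gamma(s):=s\,\omega(\Psi(s))\ \le\ s\min\Big\{1,\ \eps^{\beta-1}\big(s\log(e/\delta)\big)^{1/3}\Big\}.
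\end{equation}

\begin{theorem}[Prequential reproducibility beyond first order]\label{thm:main}
Let Assumptions~\ref{as:reg} and~\ref{as:curv} hold, and choose $\delta\in[1/T,1]$ and $\eps\in(0,1]$. The learner $f_t=w^\eps_{\widehat\theta_t}$ satisfies, in every environment,
\[
\E\gap\le\frac\sigma{\sqrt T}+\frac{c_0}T\Big(1+\E\sum_{t=1}^T\Gamma(s_t\vee\delta)\Big),\qquad
\bar\cE\le c_0\big(\eps+\Psi(\bar s)^q\big),
\]
where $\bar s=T^{-1}\sum_t\E s_t$ and $c_0\ge1$ depends only on $L$ and $B$.
\end{theorem}

\begin{proof}
Write $e_t=\rho(\widehat\theta_t,\theta_t)$ and $G=\omega\circ\Psi$. Then $G\le1$, and $G(2s)\le2G(s)$ by \eqref{eq:psi}.

\emph{Telescoping.} By Lemma~\ref{lem:smooth}(b) and (c),
\[
\big|\langle x_{\theta_{t+1}}-x_{\theta_t},f_t\rangle-H_\eps(\theta_{t+1})+H_\eps(\theta_t)\big|
\le L\rho_t\max_{i\in\{t,t+1\}}\|f_t-w^\eps_{\theta_i}\|\lesssim\rho_t\,\omega(e_t+\rho_t).
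\]
Part (b) also bounds the oscillation of $H_\eps$ by $2L$. Since $\rho_t\le2$, we have $\rho_t\le2\Psi(\rho_t)$. Lemma~\ref{lem:track} now gives
\[
|D_T|\lesssim1+\sum_{t=1}^T\rho_t\big[G(M_t)+G(\rho_t)+\omega(N_t)\big].
\]

\emph{Lag.} Lemma~\ref{lem:max} gives $\sum_{t=1}^T\rho_tG(M_t)\le2+4\sum_{t=1}^T\rho_tG(\rho_t)$ on every path.

\emph{Noise.} The environment may correlate $\rho_t$ with $N_t$, so we separate them pointwise. If $\rho_t\ge N_t^3$, then $N_t\le\Psi(\rho_t)$. In all cases, therefore,
\[
\rho_t\,\omega(N_t)\le\rho_tG(\rho_t)+N_t^3\omega(N_t)\le\rho_tG(\rho_t)+N_t^4\,\delta^{-1/3}\omega(\delta^{1/3}).
\]
The last term has expectation at most $2\Gamma(\delta)$. Both $\Gamma(\delta)$ and $\rho_tG(\rho_t)$ are at most $\Gamma(s_t\vee\delta)$. The first claim follows from \eqref{eq:split}.

\emph{Accuracy.} By \eqref{eq:quasi} and Lemma~\ref{lem:smooth}(a), $\cE_t\lesssim\eps+\Psi(M_t)^q+N_t^q$. Moreover, $\E N_t^q\le2\delta^{q/3}\le2\Psi(\bar s)^q$. Put $b=\bar s\vee\delta$. Since $T\delta\ge1$, Lemma~\ref{lem:max} gives $T^{-1}\sum_t\Pr(M_t>2^kb)\le2^{1-k}$. By \eqref{eq:psi} and $q\le2$,
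\[
\frac1T\sum_{t=1}^T\E\Psi(M_t)^q\le\Psi(b)^q\Big[1+\sum_{k\ge0}2^{1-k}\big(2^{k+1}(k+2)\big)^{2/3}\Big]\lesssim\Psi(\bar s)^q.\qedhere
\]
\end{proof}

\paragraph{Interpretation.}
Given a bound $C\in[1,T]$ on the expected path length, take $\delta=C/T$. Since $\Gamma(s)\le s$, the result is never worse in order than $T^{-1/2}+C/T$. If all steps are $O(C/T)$, as in the hard example of \cite{Z}, it becomes
\[
\E\gap\lesssim T^{-1/2}+\eps^{\beta-1}(C/T)^{4/3}.
\]
At fixed accuracy the sampling rate then persists up to $C\asymp T^{5/8}$, compared with $T^{1/2}$ in \eqref{eq:old}. If no budget is known, the choice $\delta=1/T$ gives a drift term of order at most $\eps^{\beta-1}\log^{1/3}(eT)\,T^{-1}\sum_t\E s_t^{4/3}$.

\subsection{Sharpness against All Accurate Learners}

Define
\[
\Phi_\nu(\delta,\eps)=\sup_{\delta\le s\le1}(\delta/s)^\nu\,\Gamma(s),\qquad\Phi_\infty(\delta,\eps)=\Gamma(\delta).
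\]
The expression under the supremum is the cost of moving at speed $s$ for the fraction of time that the budget permits.

\begin{theorem}[Lower bound]\label{thm:lower}
Under Assumptions~\ref{as:reg} and~\ref{as:seg}, there is $\eps_0>0$ such that, for all $T\ge1$, $\nu\in[1,\infty]$, $\delta\in(0,1]$ and $0<\eps\le\eps_0$,
\[
\mathfrak G_\nu(T,\delta,\eps)\gtrsim T^{-1/2}+\Phi_\nu(\delta,\eps).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The environment occasionally begins a short movement that is hard to detect. A learner that waits for evidence falls behind, which increases $D_T$. A learner that reacts early must sometimes react when nothing has moved. The environment then moves against the new predictor, which also increases $D_T$.

\begin{corollary}[Accuracy--reproducibility frontier]\label{cor:frontier}
Under Assumptions~\ref{as:reg}--\ref{as:seg}, there is $c_1\ge1$ such that, for $\delta\ge1/T$ and $c_1\delta^{q/3}\le\eps\le\eps_0$,
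\[
\mathfrak G_\nu(T,\delta,\eps)\asymp T^{-1/2}+
\begin{cases}
\delta^\nu\log^{\nu-1}(e/\delta),&1\le\nu\le\frac{q+2}3,\\[3pt]
\delta^\nu r^{q+2-3\nu}\log^{\nu-1}(er^3/\delta),&\frac{q+2}3<\nu\le\frac43,\\[3pt]
\delta^{4/3}\eps^{\beta-1},&\frac43<\nu\le\infty,
\end{cases}
\]
where $r=\eps^{1/q}$. The upper bound does not need Assumption~\ref{as:seg}.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with tolerance $\eps/(2c_0)$. This changes $\Gamma$ by at most a constant factor. Since $\bar s\le\delta$, the learner is $\eps$-accurate when $c_1\ge2c_0$. For finite $\nu$ we have $\Gamma(s\vee\delta)\le\Phi_\nu\cdot(1+(s/\delta)^\nu)$ for all $s\ge0$, using $\Gamma(s)=s$ for $s\ge1$. The case $\nu=\infty$ is immediate. With Theorem~\ref{thm:lower}, this gives $\mathfrak G_\nu\asymp T^{-1/2}+\Phi_\nu$.

To evaluate $\Phi_\nu$, we may restrict $s$ to the range ending where $\Psi$ first reaches $1$. On that range put $h=\Psi(s)\in[\delta^{1/3},1]$. Then $s\asymp h^3/\log(eh^3/\delta)$, so
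\[
\Phi_\nu\asymp\delta^\nu\sup_{\delta^{1/3}\le h\le1}h^{3-3\nu}\omega(h)\log^{\nu-1}(eh^3/\delta).
\]
The power of $h$ is $4-3\nu$ below $r$ and $q+2-3\nu$ above $r$. In the three cases the supremum is attained, up to constants, at $h=1$, $h=r$ and $h=\delta^{1/3}$, respectively.
\end{proof}

\begin{corollary}[The four-thirds law]\label{cor:universal}
Let Assumption~\ref{as:reg} hold. Suppose that the family contains all mixtures of two laws with no common Bayes predictor. Fix a sufficiently small $\eps>0$. For all sufficiently small $\delta$ and all $T\ge1/\delta$, with constants now depending on $\eps$,
\[
\mathfrak G_\nu(T,\delta,\eps)\asymp T^{-1/2}+
\begin{cases}
\delta^\nu\log^{\nu-1}(1/\delta),&1\le\nu\le4/3,\\
\delta^{4/3},&4/3<\nu\le\infty.
\end{cases}
\]
\end{corollary}

\begin{proof}
Parameterize the mixtures affinely by $y\in[-1,1]$. The function $H$ is continuous and concave. It is not affine, since otherwise a Bayes predictor at $0$ would be optimal at both endpoints. Let $l$ be its chord and take $0<c<H(0)-l(0)$. Then $H(y)-l(y)+cy^2$ has an interior maximizer $y_0$. Hence $H(y)\le H(y_0)+g(y-y_0)-c(y-y_0)^2$ for some $g$. Substituting $y=y_0+(1-|y_0|)\mu$ gives Assumption~\ref{as:seg} with $q=2$.

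Use Theorem~\ref{thm:lower} with $\beta=1$ and the upper bound of Corollary~\ref{cor:frontier} with $\beta=0$. For fixed $\eps$, both evaluate to the stated rate.
\end{proof}

\paragraph{Interpretation.}
The exponent $4/3$ is common to all nontrivial problems on convex families that satisfy Assumption~\ref{as:reg}. On the frontier of Corollary~\ref{cor:frontier}, the linear drift term survives in two situations: when $\nu=1$, and when $\beta=0$ with $\eps\asymp\delta^{1/3}$. In these cases Theorem~\ref{thm:lower} extends the sharpness result of \cite{Z} from one predictor sequence to every accurate learner.

\subsection{The Exogenous Limit}

Call an environment \emph{exogenous} if its whole path is drawn before the first round, independently of the learner's seed. Define $\mathfrak G_\nu^{\mathrm{exo}}$ by restricting $\mathcal P_\nu(\delta)$ to these environments.

\begin{theorem}[Drift without feedback]\label{thm:exo}
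Let Assumptions~\ref{as:reg}--\ref{as:seg} hold with $K$ equal to the mixture segment, and let $\nu\ge2$. There are $c_1\ge1$ and $\eps_0>0$ such that, for $\delta\ge1/T$ and $c_1\delta^{q/3}\le\eps\le\eps_0$,
\[
\mathfrak G_\nu^{\mathrm{exo}}(T,\delta,\eps)\asymp T^{-1/2}+\delta^2\eps^{2\beta-3}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:exo}.

\paragraph{Interpretation.}
The closed-loop drift term exceeds the exogenous one by the factor $r^2\delta^{-2/3}$. The two agree at $\eps\asymp\delta^{q/3}$ and differ by $\delta^{-2/3}$ at fixed accuracy. Without feedback, a short window reduces lag and its estimation noise averages out. With feedback, the environment can align its motion with that noise. Fisher--Rao speed alone therefore does not determine the best achievable gap.

\section{Discussion and Outlook}\label{sec:disc}

The first-order effect of drift on prequential evaluation is largely under the learner's control. A gradient response turns it into a boundary term. The part that remains comes from uncertainty about the current law, and its size depends on the accuracy required and on how unevenly the law moves.

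The results have limits. The learner knows the model, may use randomized predictors, and is not claimed to be computationally efficient. The constant $L$ can grow with dimension. The exact logarithms in Corollary~\ref{cor:frontier} use knowledge of $\delta$. The lower bounds need a mixture segment, so we do not claim sharpness on every curved parametric family. The closed-loop lower bound also lets the environment react discontinuously to the predictor. Finally, the exogenous upper bound uses the fact that a function of one variable has a primitive. Its analogue for general losses in higher dimensions remains open.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:regular} (Regular models)}\label{app:regular}

Choose $S>0$ with $S^2\ge\sup_f\int\ell(f,\cdot)^2\bar p$. In $L^2(\bar p)$ set $w_f=\ell(f,\cdot)/S$ and $x_\theta=Sp_\theta/\bar p$. Then $R(\theta,f)=\langle x_\theta,w_f\rangle$, $\|w_f\|\le1$, and all loss variances are at most $S^2$. These properties pass to the closed convex hull.

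Sufficiently close points of $K$ are joined by a line segment in the given neighborhood. For other pairs use $|p_\theta-p_{\theta'}|\le\bar p$. In both cases $|p_\theta-p_{\theta'}|\lesssim\bar p\,\|\theta-\theta'\|$, so $\|x_\theta-x_{\theta'}\|\lesssim\|\theta-\theta'\|$.

It remains to find a bounded statistic with $\|m_\theta-m_{\theta'}\|\gtrsim\|\theta-\theta'\|$. Near a pair of distinct points, use the indicator of an event to which they assign different probabilities. Near a pair $(\vartheta,\vartheta)$, use $\psi\mathbf1\{\|\psi\|\le n\}$, where $\psi$ is the score at $\vartheta$. Its mean is $C^1$ by dominated convergence. The Jacobian at $\vartheta$ is $\E_\vartheta[\psi\psi^\top\mathbf1\{\|\psi\|\le n\}]$, which is invertible for large $n$. The inequality thus holds near each point of $K\times K$ for some bounded statistic. Take a finite subcover, concatenate its statistics, and rescale. \qed

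\subsection{Proof of Theorem~\ref{thm:lower} (Lower bound)}\label{app:lower}

Fix an $\eps$-accurate learner. If none exists, $\mathfrak G_\nu=\infty$. All environments below stay on the segment.

\paragraph{Reduction to slopes.}
The risk is affine in $\mu$, so we can define $g_f$ by $R(\mu,f)=R(0,f)+(g_0-c_Hg_f)\mu$. For $t\ge1$ write $g_t=g_{f_t}$ and $u_t=\mu_{t+1}-\mu_t$. Since $R(0,f)\ge H(0)$, Assumption~\ref{as:seg} gives
\begin{equation}\label{eq:slope}
\cE(\mu,f)\ge c_H\big(|\mu|^q-g_f\mu\big),\qquad D_T=g_0(\mu_{T+1}-\mu_1)-c_H\sum_{t=1}^Tg_tu_t.
\end{equation}

\paragraph{Sampling term.}
In the constant environment $\mu=\pm1/2$, \eqref{eq:slope} gives $\pm T^{-1}\sum_t\E g_t\ge1/4$ when $\eps\le c_H/8$. For one of the two signs, therefore, $\sum_t\E|g_0-c_Hg_t|\ge c_HT/4$. Work in that environment and let $X_t=\ell(f_t,Z_t)-R(\mu,f_t)$. Conditioning on the mixture component from which $Z_t$ is drawn shows that
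\[
\E[|X_t|\mid\mathcal F_{t-1}]\ge(1-\mu^2)|g_0-c_Hg_t|.
\]
Thus $W=(\sum_tX_t^2)^{1/2}\ge T^{-1/2}\sum_t|X_t|$ satisfies $\E W\gtrsim\sqrt T$ and $\E W^2\le\sigma^2T$. The Paley--Zygmund inequality and \eqref{eq:burk} give $\E|\sum_tX_t|\gtrsim\sqrt T$. Hence $\mathfrak G_\nu\gtrsim T^{-1/2}$.

It now suffices to find, for each $s\in[\delta,1]$, an environment in $\mathcal P_\nu(\delta)$ with
\begin{equation}\label{eq:goal}
\E D_T\ge cT(\delta/s)^\nu\Gamma(s)-O(1).
\end{equation}
Indeed, \eqref{eq:split} turns this into a bound on the gap, and the sampling bound absorbs the error $O(1/T)$. For $\nu=\infty$ take only $s=\delta$ and read $(\delta/s)^\nu$ as $1$.

\paragraph{Parameters.}
Set
\[
n=\Big\lceil\frac{\Psi(s)}s\Big\rceil,\quad v=\frac s{16},\quad h=nv,\quad\xi=\frac1{12}\Big(\frac\delta s\Big)^\nu,\quad
A=\max\Big\{\frac{\Psi(s)}4,\Big(\frac{32\eps}{c_H}\Big)^{1/q}\Big\}.
\]
Since $\Psi(s)\ge s$, we have $\Psi(s)/16\le h\le\Psi(s)/8$ and $nh^2\le\frac1{32}\log(es/\delta)$. For small $\eps_0$ it follows that
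\begin{equation}\label{eq:par}
2h\le A\le\tfrac14,\qquad\xi\le\tfrac14e^{-4nh^2},\qquad\xi vhA^{q-2}\gtrsim(\delta/s)^\nu\Gamma(s).
\end{equation}
If $n>\xi T$, then $T(\delta/s)^\nu\Gamma(s)\le12ns\le24$, and a constant environment satisfies \eqref{eq:goal}. Assume that $n\le\xi T$.

\paragraph{The environment.}
Put $\gamma=A^{q-2}/8$ and $y_t=g_t/\gamma$. Start at $\mu_1=0$ and proceed in blocks of $n$ rounds. In a block starting at state $b$, call round $t$ \emph{far} if $|y_t-b|>h/8$. A \emph{reactive move} is the step $u_t=-v\sgn(y_t-b)$ taken in a far round.
\begin{itemize}
\item If $|b|\le A$, the block is \emph{inner}. An independent coin makes it \emph{active} with probability $\xi$ and \emph{passive} otherwise. An active block takes $u_t=v$ in every round that is not far. A passive block makes a reactive move in every far round. In all other rounds $u_t=0$.
\item If $|b|>A$, the block is \emph{outer}. It makes a reactive move whenever $\sgn(b)(y_t-b)>h/8$. Its other rounds are called \emph{idle} and have $u_t=0$.
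\end{itemize}
At the end of a block, freeze the state permanently if at least $\xi T$ reactive moves have been made or fewer than $n$ rounds remain.

Outer blocks move only toward zero, so $|\mu_t|\le A+h\le3/8$. Against any learner there are at most $\xi T+n\le2\xi T$ reactive moves, and at most $\xi T$ other moves in expectation. By \eqref{eq:seg}, each move has $s_t\le s$. The environment therefore belongs to $\mathcal P_\nu(\delta)$.

\paragraph{Gain of a block.}
For a block with starting state $b$ and total displacement $X$, define
\[
Y=\frac{X^2}2-\sum_{t\text{ in the block}}(y_t-b)u_t=\frac{(b+X)^2-b^2}2-\sum_{t\text{ in the block}}y_tu_t.
\]
Summing over blocks, and using \eqref{eq:slope} and $\gamma\mu_{T+1}^2\le1$, we obtain
\begin{equation}\label{eq:DY}
D_T\ge c_H\gamma\sum_{\text{blocks}}Y-O(1).
\end{equation}
Let $N$ be the number of reactive moves in the block. In passive and outer blocks, $Y\ge Nvh/8$. Let $\mathcal S$ be the event that more than half of the rounds in the block are far. In an active block, $Y\ge X^2/2-Xh/8\ge-h^2/128$. On $\mathcal S^c$ an active block has $X\ge h/2$, and hence $Y\ge h^2/16$.

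\paragraph{Delay or false alarm.}
Condition on the learner's seed and the history before an inner block. Let $P_1$ and $P_0$ be the laws of its observations in the active and passive modes. The preceding bounds give
\begin{equation}\label{eq:EY}
\E Y\ge\frac{vh}8\E N+\xi h^2\Big(\frac{P_1(\mathcal S^c)}{16}-\frac1{128}\Big).
\end{equation}
A given observation sequence produces the same predictors, and thus the same far rounds, in both modes. Exactly one mode moves in each round, so the two states differ by at most $h$. The chain rule and \eqref{eq:seg} give $D_{\mathrm{KL}}(P_1\|P_0)\le2nh^2$.

If $P_1(\mathcal S)<1/2$, the second term of \eqref{eq:EY} is at least $\xi h^2/128$. Otherwise, data processing gives $2nh^2\ge\frac12\log(1/P_0(\mathcal S))-\log2$, so $P_0(\mathcal S)\ge\xi$ by \eqref{eq:par}. Then $\E N\ge(1-\xi)\xi n/2\ge\xi n/4$, and half of the first term of \eqref{eq:EY} is at least $\xi h^2/64$. In both cases,
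\[
\E Y\ge\frac{vh}{16}\E N+\frac{\xi h^2}{128}\ge\frac{vh}{128}\big(\E N+\xi n\big).
\]
The history before a block determines whether it is run and whether it is inner. Let $N_{\mathrm{re}}$ count all reactive moves and let $N_{\mathrm{in}}$ count all rounds in inner blocks. Summing conditional expectations gives
\begin{equation}\label{eq:sumY}
\E\sum_{\text{blocks}}Y\ge\frac{vh}{128}\,\E\big[N_{\mathrm{re}}+\xi N_{\mathrm{in}}\big].
\end{equation}

\paragraph{Accuracy limits idle rounds.}
In an idle round, $\sgn(b)y_t\le|b|+h/8\le2A$, so $\sgn(b)g_t\le A^{q-1}/4$. The state has the sign of $b$, and $|\mu_t|\ge A/2$. By \eqref{eq:slope},
\[
\cE_t\ge c_H|\mu_t|\big(|\mu_t|^{q-1}-A^{q-1}/4\big)\ge c_HA^q/8\ge4\eps.
\]
The number $N_{\mathrm{id}}$ of idle rounds thus satisfies $\E N_{\mathrm{id}}\le T/4$.

\paragraph{Combine.}
On each path, either $N_{\mathrm{re}}\ge\xi T$, or the blocks cover at least $T-n\ge3T/4$ rounds. In the second case $N_{\mathrm{re}}+N_{\mathrm{in}}+N_{\mathrm{id}}\ge3T/4$. In both cases $N_{\mathrm{re}}+\xi N_{\mathrm{in}}\ge\xi(3T/4-N_{\mathrm{id}})$. By \eqref{eq:sumY}, $\E\sum Y\ge\xi vhT/256$. Together with \eqref{eq:DY} and \eqref{eq:par}, this proves \eqref{eq:goal}. \qed

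\subsection{Proof of Theorem~\ref{thm:exo} (Drift without feedback)}\label{app:exo}

We keep the notation of \eqref{eq:slope}. The claimed drift term equals $\delta^2r^{q-4}$, and $\delta\le r^3$. Since $g_0-c_Hg_f=\langle x_{1/2}-x_{-1/2},w_f\rangle$, the slope $g_f$ is a bounded Lipschitz function of $w_f$. Assumption~\ref{as:seg} forces $p_+\ne p_-$, so $|u_t|\lesssim s_t$ by \eqref{eq:L1}.

\paragraph{Upper bound.}
It suffices to achieve $\bar\cE\lesssim\eps$, because we can then rescale $\eps$ and enlarge $c_1$. If $T\le\delta^{-2}$, Theorem~\ref{thm:main} already gives a gap of $O(T^{-1/2})$. Assume that $T>\delta^{-2}$.

Let $\psi$ be the affine function of $\mathbf1\{p_+>p_-\}$ with $\E_\mu\psi=\mu$, and put $n=\lceil r^{-2}\rceil$. For $t\le n$ deploy $w_0^*$. For $t>n$ deploy $w^\eps_{\widehat\mu_t}$, where $\widehat\mu_t$ is the average of $\psi(Z_{t-n}),\dots,\psi(Z_{t-1})$, clipped to $[-1/2,1/2]$. Its time-averaged mean squared error is $O(n^{-1}+n^2\delta^2)=O(r^2)$. By \eqref{eq:quasi}, $\bar\cE\lesssim n/T+\eps\lesssim\eps$.

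Condition on the path, so that the observations are independent, and put $a=r^{q-2}$. By Lemma~\ref{lem:smooth}(c), for $t>n$ the slope $g_t$ is a fixed bounded $O(a)$-Lipschitz function of the window average. Let $\bar g(\mu)$ be its mean when the window is an iid sample from $p_\mu$. Coupling the indicators through common uniform variables shows that $\bar g$ is $O(a)$-Lipschitz and that
\[
|\E g_t-\bar g(\mu_t)|\lesssim a\sum_{i=t-n}^{t-1}|u_i|.
\]
Also, $\bar g(\mu_t)u_t=\int_{\mu_t}^{\mu_{t+1}}\bar g+O(au_t^2)$, and the integrals telescope. Hence $|\sum_{t>n}u_t\E g_t|\lesssim1+an\sum_tu_t^2$.

Changing $Z_i$ changes $\sum_{t>n}g_tu_t$ by $O(an^{-1}\sum_{i<t\le i+n}|u_t|)$. The Efron--Stein inequality bounds the variance by the sum of the squares of these quantities, which is $O(a^2\sum_tu_t^2)$. The first $n$ rounds telescope. Averaging over the path gives
\[
\E|D_T|\lesssim1+anT\delta^2+a\delta\sqrt T.
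\]
Since $a\delta\le1$ and $an\asymp r^{q-4}$, the upper bound follows from \eqref{eq:split}.

\paragraph{A random path for the lower bound.}
The sampling bound in Appendix~\ref{app:lower} used constant environments, so it still applies. For the drift term, take a large constant $C_2\ge1$ and a small constant $c_2\le1$, and set
\[
A=C_2r,\qquad n=\lfloor c_2/A^2\rfloor,\qquad k=\lceil4A/(n\delta)\rceil,\qquad h=2A/k.
\]
For small $\eps_0$ we have $A\le1/2$ and $1\le n\asymp r^{-2}$. Since $\delta\le A^3$, we also have $n\delta/4\le h\le n\delta/2\le c_2A$. If $T<n$, the claimed drift term is at most $r^{q+2}\lesssim1/T$. Assume that $T\ge n$.

Consider the chain on $\{0,\dots,k\}$ whose increment $S\in\{-1,0,1\}$ at state $i$ has probabilities
\[
\Pr(S=1)=\frac{(k-i)(i+1)}{(k+1)^2},\qquad\Pr(S=-1)=\frac{i(k-i+1)}{(k+1)^2}.
\]
It is reversible for the uniform law, from which we start it. Each transition defines a block of $n$ rounds, starting at $b=-A+ih$, with $u_t=Sh/n$. Freeze the path after the last complete block. This environment is exogenous and has $s_t\le\delta$. Moreover,
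\[
\bar S:=\E[S\mid b]=-\frac{2b}{h(k+1)^2},\qquad\E|b|^q\ge(\E|b|)^q\ge A^q/4.
\]

\paragraph{Consequences of accuracy.}
Let $\mathbf E$ denote expectation followed by averaging over the rounds in complete blocks. There are at least $T/2$ such rounds. By \eqref{eq:quasi},
\[
\mathbf E\,\cE(b,f_t)\le4\eps+O(h^q)\le c_HA^q/8
\]
once $C_2$ is large and $c_2$ is small. Then \eqref{eq:slope} gives $\mathbf E[bg_t]\ge A^q/8$. Another application of \eqref{eq:quasi} gives $\mathbf E\,\cE(0,f_t)\lesssim A^q$. Let $g^*$ be the slope of $w_0^*$. Assumption~\ref{as:curv} and Jensen's inequality yield $\mathbf E(g_t-g^*)^2\lesssim A^{2q-2}$, with a constant independent of $C_2$ and $c_2$.

\paragraph{The direction is hard to predict.}
Let $\widehat S$ be the conditional mean of $S$ given the seed, the states up to the start of the block, and the observations through its end. Given everything before the block, \eqref{eq:seg} bounds the divergence of the block's observations from their law under $S=0$ by $2nh^2$. Their conditional mutual information with $S$ is thus at most $2nh^2$. Pinsker's inequality gives $\E(\widehat S-\bar S)^2\le4nh^2$. Using $(k+1)^2\le16A^2/h^2$ and Cauchy--Schwarz, we obtain
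\begin{align*}
-\mathbf E[g_tu_t]&=\frac{2\,\mathbf E[bg_t]}{n(k+1)^2}-\frac hn\,\mathbf E\big[(\widehat S-\bar S)(g_t-g^*)\big]\\
&\ge\frac{h^2A^{q-2}}n\Big(\frac1{64}-O(A\sqrt n)\Big).
\end{align*}
Since $A\sqrt n\le\sqrt{c_2}$, for small $c_2$ the right side is of order $n\delta^2A^{q-2}\asymp\delta^2r^{q-4}$. Equations \eqref{eq:slope} and \eqref{eq:split} complete the proof, with the boundary term absorbed by the sampling bound. \qed

\begin{thebibliography}{99}\small

\bibitem{BabyWang} D. Baby and Y.-X. Wang. Online forecasting of total-variation-bounded sequences. \emph{NeurIPS}, 2019.

\bibitem{BM} P. L. Bartlett and S. Mendelson. Empirical minimization. \emph{Probability Theory and Related Fields}, 135, 2006.

\bibitem{BarveLong} R. D. Barve and P. M. Long. On the complexity of learning from drifting distributions. \emph{Information and Computation}, 138, 1997.

\bibitem{Besbes} O. Besbes, Y. Gur and A. Zeevi. Non-stationary stochastic optimization. \emph{Operations Research}, 63, 2015.

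\bibitem{BrockNagler} T. Brock and T. Nagler. Beyond discrepancy: Oracle drift in nonstationary weighted risk minimization. arXiv:2610.13598, 2026.

\bibitem{Burkholder} D. L. Burkholder. Distribution function inequalities for martingales. \emph{Annals of Probability}, 1, 1973.

\bibitem{Dawid} A. P. Dawid. Statistical theory: The prequential approach. \emph{Journal of the Royal Statistical Society A}, 147, 1984.

\bibitem{DJKP} D. L. Donoho, I. M. Johnstone, G. Kerkyacharian and D. Picard. Wavelet shrinkage: Asymptopia? \emph{Journal of the Royal Statistical Society B}, 57, 1995.

\bibitem{GN} A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. \emph{Mathematical Methods of Statistics}, 6, 1997.

\bibitem{Han} E. Han, C. Huang and K. Wang. Model assessment and selection under temporal distribution shift. arXiv:2402.08672, 2024.

\bibitem{HuangWang} C. Huang and K. Wang. A stability principle for learning under non-stationarity. arXiv:2310.18304, 2023.

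\bibitem{LL} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel Journal of Mathematics}, 55, 1986.

\bibitem{LeeZrnic} J. Lee and T. Zrnic. Partially performative prediction. arXiv:2606.07890, 2026.

\bibitem{LMS} O. V. Lepski, E. Mammen and V. G. Spokoiny. Optimal spatial adaptation to inhomogeneous smoothness: An approach based on kernel estimates with variable bandwidth selectors. \emph{Annals of Statistics}, 25, 1997.

\bibitem{Lorden} G. Lorden. Procedures for reacting to a change in distribution. \emph{Annals of Mathematical Statistics}, 42, 1971.

\bibitem{MU} A. Mazzetto and E. Upfal. An adaptive algorithm for learning with unknown distribution drift. arXiv:2305.02252, 2023.

\bibitem{Nemirovski} A. Nemirovski. Topics in non-parametric statistics. In \emph{Lecture Notes in Mathematics} 1738, Springer, 2000.

\bibitem{Nesterov} Y. Nesterov. Smooth minimization of non-smooth functions. \emph{Mathematical Programming}, 103, 2005.

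\bibitem{Perdomo} J. C. Perdomo, T. Zrnic, C. Mendler-D\"unner and M. Hardt. Performative prediction. \emph{ICML}, 2020.

\bibitem{Pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22, 1994.

\bibitem{Rao} C. R. Rao. Diversity and dissimilarity coefficients: A unified approach. \emph{Theoretical Population Biology}, 21, 1982.

\bibitem{Sivak} D. A. Sivak and G. E. Crooks. Thermodynamic metrics and optimal paths. \emph{Physical Review Letters}, 108, 2012.

\bibitem{Still} S. Still, D. A. Sivak, A. J. Bell and G. E. Crooks. Thermodynamics of prediction. \emph{Physical Review Letters}, 109, 2012.

\bibitem{Z} S. Zaichyk. Learning under distributional drift: Prequential reproducibility as an intrinsic statistical resource. arXiv:2512.13506, 2025.

\end{thebibliography}
\end{document}
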